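# One Third is the Critical Hölder Exponent for Monotone Operators on Infinite-Dimensional Hilbert Space

Claude

*Autonomous unpublished manuscript*

Writing to Stieltjes in 1893, Hermite called continuous functions without derivatives a *"lamentable plague."* In finite dimensions monotonicity rules them out. We determine how much regularity monotonicity gives in infinite dimensions.

We show that every monotone operator on a real Hilbert space has pointwise modulus of continuity $O(r^{1/3}\log^3(1/r))$ on a dense subset of the interior of its domain. On every infinite-dimensional Hilbert space we construct a strongly monotone homeomorphism whose oscillation on each ball of radius $r\le 1$ lies between $2r^{1/3}$ and $12r^{1/3}$. The critical exponent is therefore $1/3$, whereas for convex subdifferentials it is $1$. We also obtain dense sets of Hölder points in superreflexive spaces, and a continuous, nowhere Gâteaux differentiable monotone operator on every infinite-dimensional Banach space.

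*Keywords:* Monotone operators, Hölder continuity, Mignot's theorem, Kenderov's theorem, Debrunner-Flor extension, cyclic monotonicity

## 1. Introduction

All spaces are real. We write $X$ for a Banach space, $H$ for a Hilbert space identified with its dual, $B(z,r)$ for a closed ball and $B_X$ for the closed unit ball. A multifunction $T\colon X\to 2^{X^*}$ is *monotone* if $\langle v-w,x-y\rangle\ge 0$ whenever $v\in T(x)$ and $w\in T(y)$. Its *domain* is $\operatorname{dom}T:=\{x\colon T(x)\ne\emptyset\}$. For $z\in\operatorname{int}\operatorname{dom}T$ we define the *oscillation*

$$\operatorname{osc}_T(z,r):=\operatorname{diam}T(B(z,r)).$$

We say that $T$ is *$\alpha$-Hölder at $z$*, where $\alpha>0$, if $\operatorname{osc}_T(z,r)=O(r^\alpha)$ as $r\downarrow0$. When $\alpha=1$ we say that $T$ is *Lipschitz at $z$*. Either property forces $T(z)$ to be a singleton.

In the classical theory, monotone operators are as regular as convex subdifferentials. In $\mathbb R^n$ both are differentiable almost everywhere in the interior of the domain, by Mignot's extension [13] of Alexandrov's theorem. In an Asplund space both are generically single-valued and norm continuous there, by Kenderov's theorem [11]; see also [24, 10, 16, 5]. The exceptional sets have been studied by Zajíček, Preiss and Veselý [23, 18, 21].

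These infinite-dimensional results give no rate of continuity. For convex functions a rate is known: Fabian [8] showed that the subdifferential of a continuous convex function on Hilbert space is Lipschitz at a dense set of points (see also [4, 3]). The arguments for this rely on the convex function, which a general monotone operator lacks.

Borwein [2, Section 7] observed that differentiability is the one subject on which the Fitzpatrick function has shed little light. He asked whether one can attach to a maximal monotone $T$ a convex function whose points of differentiability are points of single-valuedness of $T$. We take up the quantitative question behind this one: *does a monotone operator have points as good as those of a convex subdifferential, and if not, how good are its best points?*

**Theorem 1.1.** *Let $H$ be a Hilbert space.*

(a) *For every monotone operator $T$ on $H$, the points $z$ at which*
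$$\operatorname{osc}_T(z,r)=O\big(r^{1/3}\log^3(1/r)\big)\qquad(r\downarrow0)$$
*are dense in $\operatorname{int}\operatorname{dom}T$. At these points $T$ is $\alpha$-Hölder for all $\alpha<1/3$.*

(b) *If $H$ is infinite-dimensional, there is a maximal monotone homeomorphism $T\colon H\to H$, with $\langle Tx-Ty,x-y\rangle\ge\|x-y\|^2$, such that*
$$2\,r^{1/3}\le\operatorname{osc}_T(z,r)\le12\,r^{1/3}\qquad\text{for all }z\in H,\ 0<r\le1.$$
*This operator is nowhere Gâteaux differentiable.*

Thus the exponent is determined exactly, and a logarithmic factor separates the two bounds. We know of no earlier rate for general monotone operators in infinite dimensions. Part (b) should also be compared with the fact that Lipschitz self-maps of separable Hilbert space are Gâteaux differentiable almost everywhere [1].

Section 2 collects our tools and finds Hölder points in superreflexive spaces. Section 3 shows that the exponent improves towards $1$ with the order of cyclic monotonicity. Section 4 proves Theorem 1.1(a). Section 5 contains the limiting examples, including Theorem 1.1(b).

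## 2. Regularity in General Banach Space

### 2.1. Basic Tools

We use two classical facts.

**Proposition 2.1 ([19], [2, Corollary 2.12]).** *A monotone operator on a Banach space is locally bounded at each interior point of its domain.*

**Proposition 2.2 ([9]).** *Let $\varphi_1,\dots,\varphi_n$ be continuous concave functions on a nonempty compact convex set $C$. Suppose that every convex combination of the $\varphi_i$ is nonnegative at some point of $C$. Then all the $\varphi_i$ are nonnegative at a common point of $C$.*

**Proof.** The set $\{y\in\mathbb R^n\colon y\le(\varphi_i(s))_i\text{ for some }s\in C\}$ is closed and convex. If it misses the origin, a strictly separating functional has nonnegative coefficients. It then yields a convex combination that is negative throughout $C$. $\square$

Call $T$ *normalized* if $B_X\subset\operatorname{dom}T$ and $T(B_X)\subset B_{X^*}$. A *rescaling* of $T$ is an operator $x\mapsto\lambda T(x_0+\rho x)-v_0$ with $\lambda,\rho>0$. By Proposition 2.1, rescaling turns any sufficiently small ball about an interior point of the domain into the unit ball of a normalized operator. To prove density of good points it therefore suffices to find one in $B_X$ for each normalized operator.

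**Lemma 2.3.** *Let $\mathcal C$ be a class of monotone operators on $X$ closed under rescaling, and let $r,\theta\in(0,1)$. Suppose that each normalized member of $\mathcal C$ maps some ball $B(z,r)\subset B_X$ into a ball of radius $\theta$. Put $\alpha:=\log\theta/\log(r/2)$. Then every $T\in\mathcal C$ is $\alpha$-Hölder on a dense subset of $\operatorname{int}\operatorname{dom}T$.*

**Proof.** Assume $T$ is normalized, and put $\rho_k:=(r/2)^k$ and $z_0:=0$. Applying the hypothesis to successive rescalings gives balls
$$B(z_{k+1},2\rho_{k+1})\subset B(z_k,\rho_k)$$
whose images lie in balls of radius $\theta^{k+1}$. Let $z$ be the common point of the balls $B(z_k,\rho_k)$. For $k\ge1$ we have $B(z,\rho_k)\subset B(z_k,2\rho_k)$. Hence $\operatorname{osc}_T(z,\rho_k)\le2\theta^k=2\rho_k^\alpha$. $\square$

**Lemma 2.4.** *If a continuous monotone map $T\colon X\to X^*$ is Gâteaux differentiable at $x$, then it is Lipschitz at $x$.*

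**Proof.** The closed symmetric sets
$$F_n:=\{h\colon\|T(x+th)-Tx\|\le n|t|\text{ for all }|t|\le1\}$$
cover $X$. By Baire's theorem some $F_n$ contains a ball $B(h_0,\delta)$.

Let $\|y-x\|=\delta t/2$ with $0<t\le1$, and put $w:=Ty-Tx$. For $\|k\|\le\delta$ set $z_\pm:=x+t(\pm h_0+k)$. Monotonicity gives
$$\langle w,z_\pm-y\rangle\le\langle Tz_\pm-Tx,z_\pm-y\rangle\le nt^2(\|h_0\|+2\delta).$$
Average the two inequalities and take the supremum over $k$. This yields $\|w\|\delta t/2\le nt^2(\|h_0\|+2\delta)$, so $\|w\|=O(\|y-x\|)$. $\square$

### 2.2. Hölder Points in Superreflexive Space

Our first result is a quantitative form of the slicing argument behind Kenderov's theorem [11, 16].

Let $X$ have modulus of smoothness of power type $p\in(1,2]$, and put $q:=p/(p-1)$. Then $X$ is reflexive and $X^*$ has modulus of convexity of power type $q$. By [22] there is $\kappa>0$ such that
$$\|v+w\|^q\ge\|v\|^q+q\|v\|^{q-1}\langle w,u\rangle+\kappa\|w\|^q\tag{1}$$
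for all $v,w\in X^*$ and every unit vector $u\in X$ with $\langle v,u\rangle=\|v\|$.

**Theorem 2.5.** *Suppose $X$ has modulus of smoothness of power type $p\in(1,2]$, and let $0<\alpha<(p-1)/(p+1)$. Then every monotone operator on $X$ is $\alpha$-Hölder on a dense subset of the interior of its domain.*

**Proof.** Let $T$ be normalized, let $n\ge1$ be an integer, and put $\ell:=1/(2n)$. The function
$$M(\rho):=\sup\{\|v\|^q\colon v\in T(x),\ \|x\|\le\rho\}$$
is nondecreasing from $[0,1]$ into $[0,1]$. Hence $M(\rho+2\ell)\le M(\rho)+2\ell$ for some $\rho\in[0,1-2\ell]$. Choose $v\in T(x)$ with $\|x\|\le\rho$ and $\|v\|^q\ge M(\rho)-\ell$, and choose a unit vector $u$ norming $v$.

Put $r:=\ell^{2-1/q}\le\ell$, so that $B(x+\ell u,r)\subset(\rho+2\ell)B_X$. If $y$ lies in this ball and $v+w\in T(y)$, then monotonicity gives $\ell\langle w,u\rangle\ge-r\|w\|$. By (1),
$$\kappa\|w\|^q\le3\ell+q\,\ell^{1-1/q}\|w\|.$$
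Thus $\|w\|\le C\ell^{1/q}$, where $C$ depends only on $q$ and $\kappa$.

For large $n$, Lemma 2.3 applies with $\theta:=C\ell^{1/q}$. As $n\to\infty$ the resulting exponent tends to $1/(2q-1)=(p-1)/(p+1)$. $\square$

Pisier's renorming theorem [17] gives every superreflexive space an equivalent norm of this kind for some $p>1$. Hence the conclusion holds in every such space with some $\alpha>0$.

## 3. Cyclic and $N$-Monotone Operators

An operator $T$ is *$N$-monotone* if $\sum_{i=1}^N\langle v_i,x_{i+1}-x_i\rangle\le0$ whenever $v_i\in T(x_i)$ and $x_{N+1}=x_1$. Repeating points gives the same inequality for shorter cycles. Subdifferentials are $N$-monotone for all $N$, and for them the best exponent is known.

**Theorem 3.1 (Fabian, [8, 4]).** *If $f$ is a continuous convex function on a Hilbert space, then $\partial f$ is Lipschitz at a dense set of points.*

Finite orders of cyclic monotonicity come arbitrarily close to this exponent. The proof uses Rockafellar's antiderivative [20] with a charge for each link of the chain.

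**Theorem 3.2.** *For each $\alpha\in(0,1)$ there is $N$ such that every $N$-monotone operator on a Hilbert space is $\alpha$-Hölder on a dense subset of the interior of its domain.*

**Proof.** Let $N\ge33$ and define $r\in(0,1/4]$ by $r^2=2/(N-1)$. Let $T$ be normalized and $N$-monotone. For $x\in B_H$ put
$$f(x):=\sup\Big\{\sum_{i=1}^k\langle v_i,x_{i+1}-x_i\rangle-kr^2\colon k\ge1,\ x_i\in B_H,\ v_i\in T(x_i),\ x_{k+1}=x\Big\}.$$
Any block of at most $N-1$ consecutive terms has sum at most $2$, because one further term, of modulus at most $2$, closes it to a cycle. Hence $-r^2\le f\le2$. Adding a link to a chain shows that
$$f(y')\ge f(y)+\langle v,y'-y\rangle-r^2\qquad(y,y'\in B_H,\ v\in T(y)).$$

Choose $z$ maximizing $f-16\|\cdot\|^2$ over $B_H$ to within $r^2$. Comparison with the origin gives $\|z\|\le1/2$. Put $h:=32z$ and $F(y):=f(y)-f(z)-\langle h,y-z\rangle$. For $y,y'\in B_H$ and $v\in T(y)$ we obtain
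$$F(y)+\langle v-h,y'-y\rangle-r^2\le F(y')\le16\|y'-z\|^2+r^2.\tag{2}$$

Taking $y=z$ and $\|y'-z\|=r$ shows that $T(z)\subset B(h,18r)$. The left inequality in (2) then gives $F\ge-19r^2$ on $B(z,r)$. Finally, taking $y\in B(z,r)$ and $\|y'-y\|=r$ in (2) gives $T(B(z,r))\subset B(h,85r)$.

For large $N$, Lemma 2.3 applies with $\theta:=85r$, and the resulting exponent tends to $1$. $\square$

## 4. Regularity in Hilbert Space

The iteration in Lemma 2.3 loses a constant factor at each scale. In Hilbert space we can arrange that the loss at successive scales has a convergent product.

We regard $v\in T(x)$ as a velocity. In time $s$ a point may travel along its velocity and make an additional jump of size $s^{3/2}$. We shall find a point near which velocities change by about $s^{1/2}$ in time $s$, and this accounts for the exponent $1/3$. The same scaling occurs in Kolmogorov's kinetic equation [12].

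Throughout this section $T$ is a normalized monotone operator on $H$.

### 4.1. Chains

A *step of cost $s>0$* from $(x,v)\in\operatorname{graph}T$ leads to any $(x',v')\in\operatorname{graph}T$ such that
$$x'=x+tv+e,\qquad0\le t\le s,\quad\|e\|\le s^{3/2}.\tag{3}$$
A *chain* is a finite, possibly empty, succession of steps, and its cost is the sum of their costs. For $g\in\operatorname{graph}T$ and $\ell\ge0$, let $\mathcal R(g,\ell)$ be the set of endpoints of chains from $g$ of cost at most $\ell$. Put
$$m(g,\ell):=\sup\{\|v\|^2\colon(x,v)\in\mathcal R(g,\ell)\}.$$
Concatenating chains shows that
$$g'\in\mathcal R(g,\ell)\ \Longrightarrow\ \mathcal R(g',\ell')\subset\mathcal R(g,\ell+\ell').\tag{4}$$

The next lemma says that if the speed cannot grow much, then after a straight initial step the velocity cannot turn much either.

**Lemma 4.1.** *Let $g=(x_0,v_0)\in\operatorname{graph}T$, $\ell>0$, $\Lambda\ge1$ and $0<\varepsilon<1$. Suppose that*
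$$m(g,\ell)\le\|v_0\|^2+\Lambda\ell,$$
*and let $h\in\operatorname{graph}T$ have first coordinate $x_0+\varepsilon\ell v_0$. Then every $(x,v)\in\mathcal R(h,(1-\varepsilon)\ell)$ satisfies*
$$\|v-v_0\|\le5\varepsilon^{-2}\sqrt{\Lambda\ell}.$$

**Proof.** Fix a chain from $h$ of cost at most $(1-\varepsilon)\ell$. Since $h\in\mathcal R(g,\varepsilon\ell)$, all its points lie in $\mathcal R(g,\ell)$. For a point $(x,v)$ of the chain write
$$x=x_0+\tau v_0+d,\qquad v=v_0+w,$$
where $\tau$ is $\varepsilon\ell$ plus the sum of the numbers $t$ in (3) used so far. Then $\varepsilon\ell\le\tau\le\ell$, and $d=0$ at $h$.

Monotonicity gives $\tau\langle w,v_0\rangle\ge-\|w\|\|d\|$. Therefore
$$\Lambda\ell\ge\|v\|^2-\|v_0\|^2\ge\|w\|^2-2\|w\|\,\|d\|/\tau,$$
and so
$$\|w\|\le2\|d\|/\tau+\sqrt{\Lambda\ell}.\tag{5}$$

A step (3) replaces $\tau$ by $\tau'=\tau+t$ and $d$ by $d'=d+tw+e$. By (5), and since $t\le s\le\ell$,
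$$\|d'\|\le\Big(1+\frac{2t}\tau\Big)\|d\|+t\sqrt{\Lambda\ell}+s^{3/2}\le\Big(\frac{\tau'}\tau\Big)^2\|d\|+2s\sqrt{\Lambda\ell}.$$
Thus a step of cost $s$ increases $\|d\|/\tau^2$ by at most $2s\sqrt{\Lambda\ell}/(\varepsilon\ell)^2$. Summing over the steps and using $\tau\le\ell$ gives $\|d\|/\tau\le2\varepsilon^{-2}\sqrt{\Lambda\ell}$. Now apply (5) once more. $\square$

### 4.2. Selection of a Hölder Point

By rescaling, the following result implies Theorem 1.1(a).

**Theorem 4.2.** *There are absolute constants $C>0$ and $r_0\in(0,1)$ with the following property. For every normalized monotone operator $T$ on a Hilbert space $H$ there is $z\in B_H\cap\operatorname{int}\operatorname{dom}T$ such that*
$$\operatorname{osc}_T(z,r)\le C\,r^{1/3}\log^3(1/r)\qquad(0<r<r_0).$$

**Proof.** For $j\ge0$ put $\varepsilon_j:=(j+4)^{-6/5}<1/4$. Set $\ell_0:=1/2$, $\delta_0:=1$ and
$$\ell_{j+1}:=\tfrac12(1-2\varepsilon_j)\ell_j,\qquad\delta_{j+1}:=\tfrac12(1+\varepsilon_j)\delta_j.$$
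Since $\sum\varepsilon_j<\infty$, there is an absolute constant $\Lambda\ge1$ with $\delta_j\le\Lambda\ell_j$ for all $j$.

Fix $g_0=(0,v_0)\in\operatorname{graph}T$. A step of cost $s\le1/2$ starting over $B_H$ moves the first coordinate by at most $2s$. By induction, every chain from $g_0$ of cost at most $\ell_0$ stays over $B_H$. In particular $m(g_0,\ell_0)\le1$.

*Construction.* We choose points $g_j=(x_j,v_j)\in\mathcal R(g_0,\ell_0-\ell_j)$ such that
$$m(g_j,\ell_j)\le\|v_j\|^2+\delta_j.\tag{6}$$
This holds for $j=0$. Suppose that $g_j$ has been chosen.

As $\|x_j\|\le1-2\ell_j$, there is $h_j\in\operatorname{graph}T$ with first coordinate $x_j+\varepsilon_j\ell_jv_j$. Its second coordinate $v$ satisfies $\langle v-v_j,v_j\rangle\ge0$ by monotonicity, so $\|v\|\ge\|v_j\|$. Together with (4) and (6) this gives
$$\|v_j\|^2\le m(h_j,0)\le m(h_j,\ell_{j+1})\le m(h_j,2\ell_{j+1})\le\|v_j\|^2+\delta_j.$$
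Hence for some $t\in\{0,\ell_{j+1}\}$,
$$m(h_j,t+\ell_{j+1})\le m(h_j,t)+\delta_j/2.$$

Choose $g_{j+1}\in\mathcal R(h_j,t)$ with $\|v_{j+1}\|^2\ge m(h_j,t)-\varepsilon_j\delta_j/2$. By (4), inequality (6) holds for $j+1$. The point $g_{j+1}$ is reached from $g_j$ at cost at most $\varepsilon_j\ell_j+\ell_{j+1}\le\ell_j-\ell_{j+1}$, which completes the induction. We also have
$$\mathcal R(g_{j+1},\ell_{j+1})\subset\mathcal R(h_j,(1-2\varepsilon_j)\ell_j)\subset\mathcal R(g_j,\ell_j).\tag{7}$$

*The limit point.* By (7), $\|x_k-x_j\|\le2\ell_j$ for $k>j$. Hence $x_j$ converges to some $z$. The first inclusion in (7), for $j=0$, gives $\|z\|\le1-\varepsilon_0$, so $z\in\operatorname{int}\operatorname{dom}T$.

Put $r_j:=(\varepsilon_j\ell_j)^{3/2}$, and let $v\in T(y)$ with $\|y-z\|<r_j$. For large $k$ we have $\|y-x_k\|\le r_j$. A step of cost $\varepsilon_j\ell_j$, with $t=0$, therefore leads from $g_k$ to $(y,v)$. By (7), $g_k\in\mathcal R(h_j,(1-2\varepsilon_j)\ell_j)$, and so $(y,v)\in\mathcal R(h_j,(1-\varepsilon_j)\ell_j)$. Lemma 4.1 and (6) now give
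$$\|v-v_j\|\le5\varepsilon_j^{-2}\sqrt{\Lambda\ell_j}=5\sqrt\Lambda\,(j+4)^3\,r_j^{1/3}.\tag{8}$$

The radii $r_j$ decrease to $0$, the ratios $r_j/r_{j+1}$ are bounded, and $r_j\le2^{-j-1}$. Given $0<r<r_0$, choose $j$ with $r_{j+1}\le r<r_j$. Then $j+4\le4\log_2(1/r)$, and (8) yields the assertion. $\square$

Neither maximality nor separability was used.

## 5. Limiting Examples and Constructions

### 5.1. An Extension Lemma

Put $\kappa:=1/100$. Call a set $A\subset H\times B_H$ *admissible* if
$$\langle s-s',x-x'\rangle+\|x-x'\|^2\ge\kappa\|s-s'\|^4\tag{9}$$
for all $(x,s),(x',s')\in A$.

The theorems of Debrunner-Flor [6] and Minty [15] enlarge a set of this general kind by one point, using a minimax argument. We use their method to add *two* points, separated in a new direction. This increases the norm of the second coordinate, which must first be shrunk towards the origin. Making room for a displacement $a$ costs about $a^4$ in (9). Displacing the first coordinate by $a^3$ recovers that amount.

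**Lemma 5.1.** *Let $H$ be infinite-dimensional and let $A$ be finite, nonempty and admissible. For each $z\in H$ and $0<a\le1$ there are $s\in H$ and a unit vector $e$ such that*
$$A\cup\{(z+a^3e,\ s+ae),\ (z-a^3e,\ s-ae)\}$$
*is admissible.*

**Proof.** Write $A=\{(x_i,s_i)\colon1\le i\le n\}$. Let $F$ be the span of $z$ and all the $x_i$ and $s_i$, and fix a unit vector $e\perp F$. We seek $s$ in the compact convex set
$$C:=\{s\in F\colon\|s\|\le1-a^2\}.$$

For $s\in C$ we have $\|s\pm ae\|^2\le(1-a^2)^2+a^2\le1$. The two new points satisfy (9) with each other, since $4a^4\ge16\kappa a^4$. By orthogonality, both satisfy (9) with $(x_i,s_i)$ provided that
$$\varphi_i(s):=\langle s_i-s,x_i-z\rangle+\|x_i-z\|^2+a^4-\kappa\big(\|s_i-s\|^2+a^2\big)^2\ge0.$$
Each $\varphi_i$ is continuous and concave, so it suffices to check the hypothesis of Proposition 2.2.

Fix a probability vector on $\{1,\dots,n\}$ and write $\mathbb E$ for the corresponding average. Put
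$$\bar x:=\mathbb E\,x_i,\qquad\bar s:=\mathbb E\,s_i,\qquad y_i:=s_i-\bar s,\qquad\sigma^2:=\mathbb E\|y_i\|^2.$$
We claim that $s:=(1-a^2)\bar s\in C$ satisfies $\mathbb E\,\varphi_i(s)\ge0$.

Let $i$ and $j$ be independent. Since $\mathbb E\,y_i=0$,
$$\mathbb E\|y_i-y_j\|^4=\mathbb E\big(\|y_i\|^2+\|y_j\|^2\big)^2+4\,\mathbb E\langle y_i,y_j\rangle^2\ge2\,\mathbb E\|y_i\|^4+2\sigma^4.$$
Averaging (9) over pairs of points of $A$, and dividing by $2$, therefore gives
$$\mathbb E\big[\langle y_i,x_i-\bar x\rangle+\|x_i-\bar x\|^2\big]\ge\kappa\big(\mathbb E\|y_i\|^4+\sigma^4\big).$$
As $s_i-s=y_i+a^2\bar s$ and $\|\bar s\|\le1$, it follows that
$$\begin{aligned}\mathbb E\big[\langle s_i-s,x_i-z\rangle+\|x_i-z\|^2\big]&\ge\kappa\big(\mathbb E\|y_i\|^4+\sigma^4\big)+a^2\langle\bar s,\bar x-z\rangle+\|\bar x-z\|^2\\&\ge\kappa\big(\mathbb E\|y_i\|^4+\sigma^4\big)-a^4/4.\end{aligned}\tag{10}$$

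On the other hand $\|y_i\|\le2$, so
$$\|s_i-s\|^2+a^2\le\|y_i\|^2+4a^2+a^4+a^2\le\|y_i\|^2+6a^2.$$
Using $12a^2\sigma^2\le\sigma^4+36a^4$, we obtain
$$\mathbb E\big(\|s_i-s\|^2+a^2\big)^2\le\mathbb E\|y_i\|^4+\sigma^4+72a^4.\tag{11}$$
By (10) and (11), $\mathbb E\,\varphi_i(s)\ge(3/4-72\kappa)a^4>0$, as claimed. $\square$

### 5.2. An Operator with Exponent One Third at Every Point

**Proof of Theorem 1.1(b).** Suppose first that $H$ is separable, and let $(z_n,a_n)_{n\ge1}$ be dense in $H\times(0,1]$. Starting from $\{(0,0)\}$, apply Lemma 5.1 to each $(z_n,a_n)$ in turn, and write $e_n$ for the unit vector obtained. The union $A$ of the resulting sets is admissible, and its first coordinates are dense in $H$.

Any two points of $A$ satisfy
$$\|s-s'\|\le6\|x-x'\|^{1/3}.\tag{12}$$
Indeed, if $\|s-s'\|>\|x-x'\|$, then (9) gives $\|s-s'\|^3\le200\|x-x'\|$. Otherwise $\|s-s'\|^3\le4\|x-x'\|$, because $\|s-s'\|\le2$.

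Hence $A$ is the graph of a uniformly continuous map on a dense set. This map extends to $S\colon H\to B_H$, whose graph still satisfies (9) and (12). Define
$$T:=2I+S.$$
By (9), $I+S$ is monotone, which gives $\langle Tx-Ty,x-y\rangle\ge\|x-y\|^2$. Both $I+S$ and $T$ are continuous and everywhere defined, so they are maximal monotone. Minty's theorem [14] shows that $T=I+(I+S)$ is onto. Its inverse is nonexpansive, so $T$ is a homeomorphism.

Fix $z\in H$ and $0<r\le1$. By (12),
$$\operatorname{osc}_T(z,r)\le4r+6(2r)^{1/3}\le12\,r^{1/3}.$$
Whenever $\|z_n-z\|+a_n^3<r$, both points $z_n\pm a_n^3e_n$ lie in $B(z,r)$. Their images under $T$ differ by $(4a_n^3+2a_n)e_n$. By density, such $a_n$ come arbitrarily close to $r^{1/3}$. Thus $\operatorname{osc}_T(z,r)\ge2r^{1/3}$.

For general $H$, construct $S$ on a separable infinite-dimensional closed subspace with orthogonal projection $P$, and take $T:=2I+S\circ P$. The same estimates hold. In all cases $T$ is Lipschitz at no point, so by Lemma 2.4 it is nowhere Gâteaux differentiable. $\square$

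No convex function can account for the behaviour of this operator.

**Corollary 5.2.** *Let $T$ be the operator of Theorem 1.1(b), let $f$ be any continuous convex function on $H$, and let $\beta>1/3$. Then at a dense set of points $z$,*
$$\operatorname{osc}_{\partial f}(z,r)^\beta=o\big(\operatorname{osc}_T(z,r)\big)\qquad(r\downarrow0).$$

**Proof.** Use the points given by Theorem 3.1. $\square$

The critical exponent is the same in some non-Hilbert spaces.

**Corollary 5.3.** *Let $X=L_p[0,1]$ with $2\le p<\infty$. For each $\alpha<1/3$, every monotone operator on $X$ is $\alpha$-Hölder on a dense subset of the interior of its domain. There is a continuous monotone map $X\to X^*$ that is $\alpha$-Hölder at no point for any $\alpha>1/3$.*

**Proof.** The space $X$ has modulus of smoothness of power type $2$, so Theorem 2.5 gives the first claim.

By the inequalities of Bessel and Khintchine, the Rademacher coefficients define a bounded linear surjection $Q\colon X\to\ell_2$. Choose $c\in(0,1]$ with $Q(B_X)\supset cB_{\ell_2}$; then $\|Q^*v\|\ge c\|v\|$. If $T$ is the operator of Theorem 1.1(b) on $\ell_2$, then $Q^*TQ$ is continuous and monotone. Its oscillation is at least $2c(cr)^{1/3}$ on every ball of radius $r\le1$. $\square$

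### 5.3. Nowhere Differentiable Operators in General Banach Space

An explicit lacunary construction shows that Mignot's theorem fails at every point in every infinite-dimensional space.

**Example 5.4.** For $x\in\mathbb R^d$ write $\theta_i:=2^ix_i$, and define $M_d\colon\mathbb R^d\to\mathbb R^d$ by
$$M_d(x)_i:=3x_i+2\sum_{j>i}2^{-j}\sin(\theta_j-\theta_i).$$
Then $\|M_d(x)\|\le3\|x\|+2$. The Jacobian is upper triangular. Its diagonal entries are at least $1$, and its $(i,j)$ entry for $j>i$ is $2\cos(\theta_j-\theta_i)$. Consequently
$$\langle M_d'(x)\xi,\xi\rangle\ge\Big(\sum_i\xi_i\cos\theta_i\Big)^2+\Big(\sum_i\xi_i\sin\theta_i\Big)^2,$$
and $M_d$ is monotone. The quadratic form on the right has trace $d$ and rank at most $2$. So at *every* $x$ there is a unit vector $\xi$ with $\langle M_d'(x)\xi,\xi\rangle\ge d/2$. $\square$

**Theorem 5.5.** *The following are equivalent for a Banach space $X$.*

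(a) *$X$ is finite-dimensional.*

(b) *Every continuous monotone map $X\to X^*$ is Gâteaux differentiable at some point.*

(c) *Every continuous monotone map $X\to X^*$ is Lipschitz at some point.*

**Proof.** Mignot's theorem [13] shows that (a) implies (b), and Lemma 2.4 shows that (b) implies (c).

Suppose that $X$ is infinite-dimensional, and put $d_k:=4^k$. Dvoretzky's theorem [7] provides linear maps $U_k\colon\mathbb R^{d_k}\to X^*$ with $\|\xi\|/2\le\|U_k\xi\|\le\|\xi\|$. Define $Q_k\colon X\to\mathbb R^{d_k}$ by $\langle\xi,Q_kx\rangle=\langle U_k\xi,x\rangle$. Then $\|Q_k\|\le1$, and by separation $Q_k(B_X)$ contains every vector of norm less than $1/2$.

The series
$$T:=\sum_{k\ge1}2^{-k}\,U_k\circ M_{d_k}\circ Q_k$$
converges uniformly on bounded sets. Its terms are continuous and monotone, and hence so is $T$.

Fix $x\in X$ and $k\ge1$. Let $\xi$ be the unit vector given by Example 5.4 at $Q_kx$, and choose $h\in B_X$ with $Q_kh=\xi/3$. The other terms of the series are monotone, so
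$$\liminf_{t\downarrow0}\frac{\langle T(x+th)-Tx,h\rangle}t\ge2^{-k}\,\frac{d_k}{18}=\frac{2^k}{18}.$$
As $k$ is arbitrary, $T$ is not Lipschitz at $x$. Thus (c) fails. $\square$

## 6. Conclusion

Monotone operators and convex subdifferentials have the same pointwise exponent in finite dimensions, and the same generic continuity in Asplund spaces. In infinite-dimensional Hilbert space their critical exponents are $1/3$ and $1$. This is one reason why the differentiability theory of monotone operators has resisted the convex methods of [2]: by Corollary 5.2, any transfer of pointwise moduli from a convex function must lose at least a cube root.

We leave the following questions open.

1. Can the logarithm be removed from Theorem 1.1(a)? That is, does every monotone operator on Hilbert space whose domain has interior possess a point where it is $1/3$-Hölder?
2. What is the critical exponent for $N$-monotone operators on Hilbert space? It equals $1/3$ for $N=2$ and tends to $1$ by Theorem 3.2.
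3. Is the bound $(p-1)/(p+1)$ of Theorem 2.5 sharp in $L_p[0,1]$ for $1<p<2$?
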